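# ℓ-ifications without spurious eigenvalues for matrix polynomials in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual linearizations of a matrix polynomial in several parameters add a hyperplane of spurious eigenvalues. We show that this can be avoided for every square complex matrix polynomial $P$, if its eigenvalues are repeated. We construct *triangular $\ell$-ifications* $L$, which satisfy $\det L=c(\det P)^r$, $c\neq0$, also at infinity, and which allow the recovery of eigenvectors. They need not preserve Jordan structure.

For $n\times n$ polynomials of grade $d>\ell$ in $k$ parameters, one formula, affine in the coefficients, gives size at most $(k+1)d^{k(k+1)/2}n$. For fixed $k$ and $\varepsilon>0$ we lower the size to $O(d^{2k+\varepsilon}n)$, and to $O(d^{k+\varepsilon}n)$ if $d$ is a power of two. For $\ell=1$ the exponent of $d$ must be at least $k/2$, so its order of growth in $k$ is optimal. Consequently, every square polynomial multiparameter eigenvalue problem with finitely many projective eigenvalues reduces to a nonsingular linear one. For two parameters we obtain a strong linearization of $P\oplus P$ of size $2dn$.

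## 1. Introduction

A pair of dual minimal bases with constant row degrees is a short complex of matrix polynomials that is exact at every point of the projective line. Dopico, Pérez and Van Dooren [8] used such pairs to build a general framework for strong $\ell$-ifications. These are matrix polynomials of low degree with the same finite and infinite spectral structure as a given one [7]. In several variables, the analogous exact complexes are the pure resolutions of commutative algebra [9].

This paper asks whether degree reduction without spurious eigenvalues is possible in several variables. Let $P(x)$ be an $n\times n$ matrix of forms of degree $d$ in $x=(x_0,\dots,x_k)$. Suppose that a pencil $L$ of size larger than $nd$ linearizes $P$ on the chart $x_0=1$. Then $\det L=c\,x_0^m\det P$ with $m>0$, so $L$ is singular at every point at infinity. This is why the standard linearizations of polynomial multiparameter eigenvalue problems produce singular problems [12, 13].

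Two lines of earlier work are closest to ours.

- Boralevi, van Doornmalen, Draisma, Hochstenbach and Plestenjak [5] give uniform determinantal representations whose size has the optimal order $d^{k/2}$. These have the extraneous factor at infinity.
- For a scalar form $f$, Backelin and Herzog [2], and Herzog, Ulrich and Backelin [11], construct a pencil whose determinant is a power of $f$; see also [4]. Their argument uses the commutativity of the coefficients, and its size is exponential in the number of terms of $f$. It also shows that $f$ annihilates the cokernel of the pencil, a property that we do not claim.

Our main result allows arbitrary matrix coefficients, has no extraneous factor, and for fixed $k$ has an exponent linear in $k$. The terminology is defined in Section 2.

**Theorem 1.1.** *Let $k\ge1$, $d\ge2$, $\ell\ge1$ and $\varepsilon>0$. Square complex matrix forms of grade $d$ in $x_0,\dots,x_k$ admit templates of triangular $\ell$-ifications with $N$ block rows, for each of the following bounds.*

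*(a) $N\le(k+1)d^{k(k+1)/2}$, if $\ell<d$. This template is affine.*

*(b) $N\le C(k,\varepsilon)\,d^{2k+\varepsilon}$.*

*(c) $N\le C(k,\varepsilon)\,d^{k+\varepsilon}$, if $d$ is a power of two. This template is affine when $\ell=1$.*

*Conversely, every such template with $\ell=1$ has $N\ge d^{k/2}/\sqrt{(k+1)!}$.*

In particular, every complex form $f$ of degree $d$ has a power $f^r$, with $r=O_{k,\varepsilon}(d^{2k-1+\varepsilon})$, that is the determinant of a matrix of linear forms. The constants $C(k,\varepsilon)$ are large, and we make no claim of numerical efficiency.

Section 2 fixes the terminology, and Section 3 reviews pure complexes. Section 4 proves part (a) and treats two parameters. Section 5 proves the rest of Theorem 1.1. Section 6 deals with eigenvector recovery and multiparameter eigenvalue problems.

## 2. Definitions and auxiliary results

We work over $\mathbb C$. A *matrix form of grade $d$* is a matrix $P(x)=\sum_{|\alpha|=d}x^\alpha P_\alpha$. It is the homogenization of a matrix polynomial in $k$ parameters. The *eigenvalues* of a square $P$ are the projective zeros of $\det P$.

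On the *$i$th chart* we set $x_i=1$ and work over the polynomial ring in the remaining variables. Two matrices are *equivalent* there if they differ by left and right unimodular factors.

**Definition 2.1.** Let $P$ be a square matrix form. A square matrix form $L$ of grade $\ell$ is a *triangular $\ell$-ification* of $P$, of *multiplicity* $r\ge1$, if the following holds on every chart. For some $s\ge0$, the matrix $L\oplus I_s$ is equivalent to a block upper triangular matrix whose diagonal blocks are $r$ copies of $P$ and some identity matrices. When $\ell=1$ we say *triangular linearization*.

For $k=r=1$ the two charts correspond to a polynomial and its reversal, as in the definition of a strong $\ell$-ification.

A *template* with $N$ block rows assigns to each $n\times n$ form $P$ an $N\times N$ array of $n\times n$ forms. The coefficients of these forms are fixed noncommutative polynomials in the $P_\alpha$, independent of $n$. The template is *affine* if these polynomials have degree at most one. All constructions below are templates.

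**Lemma 2.2.**

*(a) Suppose that on every chart $L\oplus I_s$ is equivalent to a block upper triangular matrix whose diagonal blocks are identities or triangular $\ell_j$-ifications of $P$, with multiplicities adding up to $r\geq1$. Then $L$ is a triangular $\ell$-ification of $P$ of multiplicity $r$. In particular, the notion is transitive.*

*(b) If $P$ has grade $d$, then $P^m$ is a triangular $md$-ification of $P$ of multiplicity $m$.*

*(c) A triangular $\ell$-ification of multiplicity $r$ satisfies $\det L=c(\det P)^r$ with $c\in\mathbb C\setminus\{0\}$.*

*Proof.* For (a), append a suitable identity to each diagonal block and apply its equivalence to the corresponding block row and column.

For (b), $P^m\oplus I$ is equivalent to the $m\times m$ block bidiagonal matrix with $P$ on the diagonal and $-I$ above it.

For (c), the determinants agree on each chart up to a nonzero constant. This settles the case $\det P=0$. Otherwise, homogeneity gives $\det L=c_ix_i^t(\det P)^r$ for $i=0,1$, with the same integer $t$. Hence $t=0$. ∎

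By (c), a template with $N$ block rows has multiplicity $N\ell/d$.

## 3. Pure complexes

We use the equivariant pure resolutions of Eisenbud, Fløystad and Weyman.

**Theorem 3.1** [9]. *Let $\nu\ge1$ and let $d_0<\dots<d_{\nu+1}$ be integers. There are finite-dimensional rational representations $G_0,\dots,G_{\nu+1}$ of $\mathrm{GL}_{\nu+1}(\mathbb C)$, with actions denoted by $\rho$, and matrix forms $\partial_j(\xi):G_j\to G_{j-1}$ of grade $d_j-d_{j-1}$ in $\xi\in\mathbb C^{\nu+1}$, such that:*

*(i) $\partial_j(g\xi)=\rho(g)\partial_j(\xi)\rho(g)^{-1}$;*

*(ii) $0\to G_{\nu+1}\to\dots\to G_0\to0$ is exact at every $\xi\ne0$;*

*(iii) $\dim G_j=\prod_{a<b}(c_b-c_a)/(b-a)$, where $c_0<\dots<c_\nu$ are the $d_i$ with $d_j$ omitted.*

Property (ii) holds because the complex in [9] resolves a graded module of finite length. Property (iii) is Weyl's dimension formula for the Schur modules used there.

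Fix $\ell,e\ge1$. Take $d_j-d_{j-1}=\ell$ for odd $j$, and $d_j-d_{j-1}=e$ for even $j$. Collecting the odd and the even differentials gives
$$K(\xi):G_{\rm odd}\to G_{\rm even},\qquad F(\xi):G_{\rm even}\to G_{\rm odd},$$
of grades $\ell$ and $e$. They satisfy
$$\ker K(\xi)=\operatorname{im}F(\xi),\qquad \ker F(\xi)=\operatorname{im}K(\xi)\qquad(\xi\ne0).\tag{3.1}$$
This pair plays the role of the dual minimal bases.

Consecutive numbers $c_a$ in (iii) differ by at most $\ell+e$. Therefore
$$\dim G_{\rm odd}=\dim G_{\rm even}\le(\nu+1)(\ell+e)^{\nu(\nu+1)/2}.\tag{3.2}$$

Give each $G_j$ a Hermitian inner product invariant under the unitary group, so that $\rho(g)^*=\rho(g^*)$. Write $F(\xi)=\sum_\beta\xi^\beta F_\beta$. For a form $h=\sum_{|\beta|=e}h_\beta\xi^\beta$, define
$$M[h]=\sum_{|\beta|=e}\binom e\beta^{-1}h_\beta F_\beta^*:\ G_{\rm odd}\to G_{\rm even}.$$

**Lemma 3.2.** *For all $y\in\mathbb C^{\nu+1}$, all invertible $g$, and all $h$,*
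$$M[(y^*\xi)^e]=F(y)^*,\qquad \rho(g)^{-1}M[h]\rho(g)=M[h\circ g].$$

*Proof.* The first identity is the multinomial theorem. For $h=(y^*\xi)^e$ it gives
$$M[h\circ g]=F(g^*y)^*=\rho(g)^{-1}F(y)^*\rho(g).$$
Such powers span the forms of degree $e$. ∎

## 4. Pure complex ℓ-ifications

The next theorem is the counterpart of the basic construction in [8]. We allow auxiliary forms $u_j$ because Section 5 needs them.

**Theorem 4.1.** *Let $u=(u_0,\dots,u_\nu)$ be scalar forms of degree $D$ that include $x_0^D,\dots,x_k^D$. Suppose that*
$$P=\sum_{|\beta|=e}u^\beta A_\beta,$$
*where the $A_\beta$ are $n\times n$ forms of grade $\ell D$. Then*
$$L=K(u)\otimes I_n+\sum_{|\beta|=e}M[\xi^\beta]\otimes A_\beta\tag{4.1}$$
*is a triangular $\ell D$-ification of $P$. Its number of block rows is bounded by (3.2).*

*Proof.* Fix a chart. One of the $u_j$ equals $1$ there, say $u_0$. Let $v$ be the first coordinate vector, and let $g$ be the identity matrix with its first column replaced by $u$. Then $gv=u$ and $\det g=1$. Hence $\rho(g)$ is a unimodular polynomial matrix.

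Put $A(\xi)=\sum_\beta\xi^\beta A_\beta$ and write $A(g\xi)=\sum_\beta\xi^\beta A'_\beta$. The coefficient of $\xi_0^e$ in $A(g\xi)$ is $A(u)=P$. By Theorem 3.1(i) and Lemma 3.2, $L$ is equivalent to
$$K(v)\otimes I_n+F(v)^*\otimes P+\sum_{\beta_0<e}M[\xi^\beta]\otimes A'_\beta.\tag{4.2}$$

Decompose the $G_j$ into the mutually orthogonal weight spaces of $\tau=\operatorname{diag}(1,t,\dots,t)$. Since $\tau v=v$, the maps $K(v)$, $F(v)$ and $F(v)^*$ preserve weights. On the other hand,
$$\rho(\tau)^{-1}M[\xi^\beta]\rho(\tau)=t^{e-\beta_0}M[\xi^\beta],$$
so the last sum in (4.2) strictly lowers weights. Ordered by increasing weight, (4.2) is therefore block upper triangular, and its diagonal comes from the first two terms.

Now work in one weight and apply (3.1).

- $K(v)$ vanishes on $\operatorname{im}F(v)$. It maps $(\operatorname{im}F(v))^\perp$ bijectively onto $\ker F(v)$.
- $F(v)^*$ vanishes on $(\operatorname{im}F(v))^\perp$. It maps $\operatorname{im}F(v)$ bijectively onto $(\ker F(v))^\perp$.

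In suitable constant bases, each diagonal block is thus a direct sum of an identity and copies of $P$. The total number of copies is $\operatorname{rank}F(v)\geq1$, which by equivariance does not depend on the chart. ∎

Taking $u=x$ and $e=d-\ell$, with the $A_\beta$ chosen linearly in $P$, proves Theorem 1.1(a).

### 4.1. Two parameters

For $k=2$ the off-diagonal blocks can be avoided. The construction keeps the shape of the block minimal bases polynomials of [8]. It uses a rank two bundle, in the spirit of the Pfaffian formulas in [3, 10].

Let $T(x)$ be the $(d-1)\times(d+1)$ matrix with $T_{ab}=x_{b-a}$ for $0\le b-a\le2$ and zeros elsewhere. For $a<b$, let $\Delta_{ab}$ be its maximal minor omitting columns $a$ and $b$.

These minors form a basis, even over $\mathbb Z$, of the forms of degree $d-1$. Indeed, their diagonal terms run exactly once through the monomials of that degree. If $x_j$ is given weight $j^2$, the rearrangement inequality shows that every other term of a minor has larger weight than its diagonal term.

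We can therefore write, with unique pencils $A_{ab}$,
$$P=\sum_{a<b}(-1)^{a+b+1}\Delta_{ab}A_{ab}.$$

**Theorem 4.2.** *Let $k=2$, $d\ge2$ and $M=\sum_{a<b}(e_ae_b^T-e_be_a^T)\otimes A_{ab}$. The $2dn\times2dn$ pencil*
$$L=\begin{bmatrix}M&T^T\otimes I_n\\-T\otimes I_n&0\end{bmatrix}$$
*is a strong linearization of $P\oplus P$. That is, it is equivalent to $I\oplus P\oplus P$ on every chart.*

*Proof.* At every $x\ne0$ the matrix $T(x)$ has full row rank, since it represents multiplication by a nonzero binary quadratic. By the Quillen–Suslin theorem, on each chart $T$ forms the first $d-1$ rows of a polynomial matrix $U$ with determinant $1$.

Let $Y$ consist of the last two columns of $U^{-1}$. Jacobi's identity for complementary minors gives
$$Y^T(e_ae_b^T-e_be_a^T)Y=(-1)^{a+b+1}\Delta_{ab}\,\Sigma,\qquad \Sigma=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Congruence by $(U^{-1}\oplus I_{d-1})\otimes I_n$ therefore turns $L$ into
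$$\begin{bmatrix}*&*&I\\ *&\Sigma\otimes P&0\\-I&0&0\end{bmatrix}.$$
Row and column operations with the identity blocks remove the starred blocks. ∎

**Remark 4.3.** For a scalar form $f$, the pencil $L$ is skew-symmetric, and the congruence shows that its Pfaffian is $\pm f$. The sign can be corrected by exchanging two rows and the corresponding columns. This is an identity with integer coefficients. Hence every ternary form of degree $d\ge2$ over any commutative ring has a linear Pfaffian representation, which proves Conjecture 1.3(1) of Oscari [14].

## 5. Constructing ℓ-ifications with exponent linear in $k$

By Lemma 2.2(b), the $\ell$th power of a triangular linearization is a triangular $\ell$-ification of the same size. So it suffices to prove Theorem 1.1(b) and (c) for $\ell=1$. Section 4 gives $N\le2d$ for $k\le2$, so we assume $k\ge3$ until Section 5.5.

The plan is to halve the grade repeatedly. A halving costs only a factor $2^k$, provided each monomial is dominated by one variable. We restore this property from time to time, using the repeated blocks and the unused positions created by earlier halvings.

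### 5.1. Halving the grade

Let $\Lambda$ be the exterior algebra with generators $e_0,\dots,e_k$. Write $E_i$ for multiplication by $e_i$, $C_i$ for contraction with the $i$th dual basis vector, and $\Pi$ for the operator equal to $(-1)^j$ in degree $j$.

The next lemma adapts the Koszul matrix factorization (see [6]) to noncommuting coefficients.

**Lemma 5.1.** *Let $P=\sum_{i=0}^kx_i^\ell A_i+W^2$, where $A_i$ and $W$ are arbitrary $n\times n$ forms of grade $\ell$. Then*
$$L=\sum_{i=0}^k\left(x_i^\ell E_i\otimes I_n+C_i\otimes A_i\right)+\Pi\otimes W$$
*is a triangular $\ell$-ification of $P$ with $2^{k+1}$ block rows. If $W=0$, its part from $\Lambda^{\rm even}$ to $\Lambda^{\rm odd}$ is a triangular $\ell$-ification with $2^k$ block rows.*

*Proof.* By symmetry, consider the chart $x_0=1$. Replace $e_0$ by $e_0'=\sum_ix_i^\ell e_i$, which is a unimodular change of basis. The new contractions satisfy $C_0=C_0'$ and $C_i=C_i'+x_i^\ell C_0'$ for $i\ge1$.

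Split $\Lambda=\Lambda'\oplus(e_0'\wedge\Lambda')$, where $\Lambda'$ is generated by $e_1,\dots,e_k$. Then $L$ becomes
$$\begin{bmatrix}X&I\otimes(P-W^2)\\ I&-X\end{bmatrix},\qquad X=\sum_{i\ge1}C_i'\otimes A_i+\Pi\otimes W.$$
This is equivalent to $I\oplus\big(I\otimes(P-W^2)+X^2\big)$. The operator $X^2-I\otimes W^2$ strictly lowers exterior degree. So the second summand is block triangular with diagonal blocks $P$.

If $W=0$, the same elimination applies to the even-to-odd part. It leaves $I\otimes P+X^2$ on $(\Lambda')^{\rm odd}$. ∎

### 5.2. Factoring many copies of a form

Many copies of a form can be factored simultaneously, with inner dimensions proportional to the number of copies. For a related amortization phenomenon in branching programs, see [15].

**Lemma 5.2.** *Let $q\ge2$, and let $g(u)$ be a form of degree $q-1$ in scalars $u_1,\dots,u_{2p}$. Its coefficients are $n\times n$ matrices, which may depend on $x$. If $\mu\ge(2pq)^p$, then*
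$$I_\mu\otimes g(u)=W_q\cdots W_1,$$
*where each inner dimension consists of at most $12\mu$ blocks of size $n$. Each block of each $W_j$ is a fixed linear combination of the matrices $u_tI_n$ and the coefficients of $g$.*

*Proof.* Put $m=q-1$. On polynomials in new variables $y_1,\dots,y_p$, consider
$$X=\sum_{t=1}^p\left(u_t\frac{\partial}{\partial y_t}-u_{p+t}\,y_t\right).$$
Then $[X,y_t]=u_t$ and $[X,\partial/\partial y_t]=u_{p+t}$.

Let $Y=g(y,\partial/\partial y)$, with the factors of each monomial in any fixed order. Both $X$ and $Y$ act on $\mathbb C^n$-valued polynomials. The Leibniz rule gives $(\operatorname{ad}X)^mY=m!\,g(u)$. Equivalently,
$$\sum_{j=0}^mc_jX^{m-j}YX^j=I\otimes g(u),\qquad c_j=\frac{(-1)^j}{j!\,(m-j)!}.$$
The left side applied to $v_0$ equals $w_q$ in the recurrence
$$w_0=0,\qquad v_{j+1}=Xv_j,\qquad w_{j+1}=Xw_j+c_jYv_j\qquad(0\le j\le m).$$

Let $\mathcal P$ and $\mathcal P'$ be the spaces of scalar polynomials of degrees at most $2mp$ and $2mp+2m$. Their dimensions satisfy
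$$R:=\dim\mathcal P\le(2mp+1)^p\le\mu,\qquad \dim\mathcal P'\le(1+1/p)^pR\le3R.$$
If $v_0\in\mathcal P\otimes\mathbb C^n$, all the $v_j$ and $w_j$ lie in $\mathcal P'\otimes\mathbb C^n$. So we may truncate $X$ and $Y$ to that space without changing them. Projecting $w_q$ to $\mathcal P\otimes\mathbb C^n$, we obtain a factorization of $I_R\otimes g(u)$ into $q$ factors, with inner dimensions at most $6R$ blocks.

Take the direct sum of $\lceil\mu/R\rceil\le2\mu/R$ copies, and delete the surplus inputs and outputs. ∎

### 5.3. When $d$ is a power of two

In this subsection all grades are powers of two. A monomial of degree $D$ is:

- *elementary* if it is $x_i^{D-t}x_j^t$, where $t\le D$ is a power of two and $i=j$ is allowed;
- *$s$-axial*, with *axis* $i$, if every $x_j$ with $j\ne i$ has exponent less than $s$.

An elementary monomial of degree $D\geq 2$ is the product of some $x_a^{D/2}$ and an elementary monomial. Take $a=i$ if $t\le D/2$, and $a=j$ otherwise. Thus Lemma 5.1 can always be applied so that elementary monomials produce only elementary monomials.

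Fix an integer $J\ge\max(7,2/\varepsilon)$ and put $p=\lceil(kJ+1)/2\rceil$. For a power of two $b$, put $Q=b^J$ and let $q$ be the least power of two with $q\ge kJb$. Choose $b$ so large that
$$q\le Q^\varepsilon,\qquad 12(k+1)q^2\le Q,\qquad \mu:=(Q/q)^{k-1}\ge(2pq)^p.\tag{5.1}$$
This is possible because $q<2kJb$ and, for $k\ge3$ and $J\ge7$,
$$(J-1)(k-1)>kJ/2+1\ge p.$$
All these constants depend only on $k$ and $\varepsilon$.

Call a matrix form of grade $D\ge Q$ *reduced* if each of its monomials is elementary or $(D/Q)$-axial.

**Proposition 5.3.** *A reduced $n\times n$ form $P$ of grade $D\ge Q^2$ has a reduced triangular $(D/Q)$-ification of size $qQ^kn$, which depends affinely on $P$.*

*Proof.* Put $s=D/Q$. Sorting the monomials, write
$$P=S+\sum_{i=0}^kx_i^{D-qs}\Gamma_i.$$
Here $S$ has only elementary monomials, and $\Gamma_i$ has grade $qs$ and only $s$-axial monomials with axis $i$. The division is possible because $q\ge k$.

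**Step 1: halving.** Apply Lemma 5.1 with $W=0$ a total of $h=\log_2(Q/q)$ times. Each time, assign the term containing $\Gamma_i$ to $A_i$. The result has grade $qs$ and equals
$$P_1=S_1+\Gamma,\qquad \Gamma=\sum_{i=0}^kC_i^{\otimes h}\otimes\Gamma_i,$$
where $S_1$ has only elementary monomials.

The matrix $P_1$ has $2^{kh}=(Q/q)\mu$ block rows. The map $C_i:\Lambda^{\rm even}\to\Lambda^{\rm odd}$ is a signed partial permutation of rank $2^{k-1}$. Hence the $i$th summand of $\Gamma$ consists of $\mu$ blocks $\pm\Gamma_i$, in distinct block rows and columns.

**Step 2: factoring each $\Gamma_i$.** Put $s'=s/Q$. For fixed $i$, consider the $kJ+1$ elementary monomials
$$x_i^s,\qquad x_i^{s-s'b^t}x_j^{s'b^t}\quad(j\ne i,\ 0\le t<J).\tag{5.2}$$
In a monomial of $\Gamma_i$, write the exponent of each $x_j$, $j\ne i$, as
$$c_j+s'\sum_{t<J}a_{jt}b^t,\qquad 0\le c_j<s',\quad 0\le a_{jt}<b.$$
The digits $a_{jt}$ add up to at most $kJ(b-1)\le q-1$. Padding with $x_i^s$, we express the monomial as a product of exactly $q-1$ monomials from (5.2) and the $s'$-axial monomial
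$$x_i^{s-\sum_jc_j}\prod_{j\ne i}x_j^{c_j}.$$

Thus $\Gamma_i$ is a form of degree $q-1$ in the at most $2p$ quantities (5.2), with $s'$-axial coefficients of grade $s$. By (5.1) and Lemma 5.2,
$$I_\mu\otimes\Gamma_i=W_q^{(i)}\cdots W_1^{(i)},$$
with reduced factors of grade $s$ and inner dimensions at most $12\mu$ blocks.

**Step 3: writing $\Gamma$ as a $q$th power.** The blocks of $\Gamma$ occupy at most $(k+1)\mu$ block columns and at most as many block rows. The inner dimensions from Step 2 total at most $12(k+1)(q-1)\mu$ blocks. By (5.1), these three numbers add up to at most
$$12(k+1)q\mu\le(Q/q)\mu,$$
which is the number of block indices of $P_1$.

We can therefore permute the block rows of $P_1$ so that the row and column index sets of $\Gamma$ are disjoint. Call the column set *level* $0$ and the row set *level* $q$. For each $i$ and each $1\le j<q$, reserve a separate set of unused indices for the $j$th inner space of the $i$th factorization, and give it level $j$.

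Place each $W_j^{(i)}$ in the rows and columns assigned to it, absorbing the signs from Step 1 into $W_q^{(i)}$. Let $W$ be the sum of all these matrices.

The matrix $W$ raises the level by one and vanishes outside the indices just listed. A path of length $q$ must therefore run from level $0$ to level $q$, through the inner spaces of a single factorization. Hence $W^q=\Gamma$. Also, $W$ is reduced, has grade $s$, and has the same size as $P_1$.

**Step 4: removing the power.** Apply Lemma 5.1 to $P_1=S_1+(W^{q/2})^2$. The result is
$$S_2+\Pi\otimes W^{q/2}=S_2+(\Pi'\otimes W)^{q/2}.$$
Here $S_2$ has only elementary monomials, and $\Pi'$ is a constant diagonal matrix with $(\Pi')^{q/2}=\Pi$.

This has the same shape as $P_1$, with $q$ halved. After $\log_2q$ such applications we have a reduced form of grade $s$. It is affine in $P$, because $S_1$ and $W$ are. Its size is $(Q/q)^kq^{k+1}n=qQ^kn$. Lemma 2.2(a) completes the proof. ∎

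To start the iteration we need a reduced form.

**Lemma 5.4.** *Let $q_0$ be the least power of two with $q_0\ge(k+1)(kQ+1)$. If $d\ge q_0Q$ is a power of two, every square form of grade $d$ has a reduced triangular $(d/q_0)$-ification. It is affine in the coefficients, and its number of block rows depends only on $k$ and $Q$.*

*Proof.* Put $D=d/q_0$ and $s=D/Q$. Let $u$ list the $(k+1)^2$ elementary monomials $x_i^{D-s}x_j^s$. They include all the $x_i^D$.

A monomial $x^\alpha$ of degree $d$ has some exponent $\alpha_i\ge(kQ+1)D$. For $j\ne i$, write $\alpha_j=a_jD+b_js+c_j$ with $0\le b_j<Q$ and $0\le c_j<s$. The monomial
$$\Big(x_i^{D-\sum_j c_j}\prod_{j\ne i}x_j^{c_j}\Big)\prod_{j\ne i}(x_j^D)^{a_j}(x_i^{D-s}x_j^s)^{b_j}$$
has $x_i$-exponent at most $(kQ+1)D$, so it divides $x^\alpha$. The quotient is a power of $x_i^D$.

Thus $x^\alpha$ is a product of $q_0-1$ entries of $u$ and one $s$-axial monomial of degree $D$. Apply Theorem 4.1 with $\ell=1$ and $e=q_0-1$. The form (4.1) is linear in $u$ and in the $A_\beta$, so it is reduced. ∎

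*Proof of Theorem 1.1(c).* For $d<q_0Q$, use part (a). Otherwise apply Lemma 5.4, and then Proposition 5.3 until the grade is below $Q^2$. If this takes $t$ applications, then $Q^t\le d$. Finish with part (a), at bounded cost. The result is an affine template with
$$N\le C(qQ^k)^t\le C\,Q^{(k+\varepsilon)t}\le C\,d^{k+\varepsilon}.\qquad∎$$

### 5.4. Arbitrary grades

For other grades, we first raise the grade to a power of two. We use the root-of-unity commutation relations that underlie [2].

**Lemma 5.5.** *If $\ell\ge(k+1)d$, every square form $P$ of grade $d\ge2$ has a triangular $\ell$-ification with at most $d^k$ block rows.*

*Proof.* Write $\ell=md+s$ with $0\le s<d$. If $s=0$, take $P^m$. Assume $s>0$. Every monomial of $P^{m+1}$ is divisible by some $x_i^{d-1}$, so
$$P^{m+1}=\sum_ix_i^{d-1}A_i,$$
with $A_i$ of grade $md+1$.

On $\mathbb C^d$, with basis $e_0,\dots,e_{d-1}$, let $H$ be the nilpotent shift $e_j\mapsto e_{j+1}$. Let $B=e_0e_{d-1}^T$ and $\Omega=\operatorname{diag}(\zeta^j)$, where $\zeta$ is a primitive $d$th root of unity. On $V=(\mathbb C^d)^{\otimes(k+1)}$ put
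$$H_i=\Omega^{\otimes i}\otimes H\otimes I,\qquad B_i=\Omega^{\otimes i}\otimes B\otimes I,\qquad Z=\sum_ix_iH_i.$$

For scalars $c_i$, the matrices $Z_i=x_iH_i+c_iB_i$ satisfy $Z_jZ_i=\zeta Z_iZ_j$ for $i<j$. The quantum binomial theorem gives
$$\Big(\sum_iZ_i\Big)^d=\sum_iZ_i^d=\sum_ic_ix_i^{d-1}I.$$
Comparing the constant and linear terms in the $c_i$ yields
$$Z^d=0,\qquad\sum_{j=0}^{d-1}Z^jB_iZ^{d-1-j}=x_i^{d-1}I.$$
Hence $\sigma_i=\sum_{j=0}^{s-1}Z^jB_iZ^{s-1-j}$ satisfies
$$\sigma_iZ^{d-s}v\equiv x_i^{d-1}v\pmod{\operatorname{im}Z^s}.\tag{5.3}$$

Grade $V$ by giving the basis tensor $e_\gamma$ weight $|\gamma|$. Then $Z^s$ changes weight by $s$, and $\sigma_i$ changes it by $s-d$. Let $U_j$ and $V_j$ be the subspaces of weights $jd$ and $jd+s$. Both $\bigoplus_jU_j$ and $\bigoplus_jV_j$ have dimension $d^k$. Define the form of grade $\ell$
$$L=Z^s\otimes P^m+\sum_i\sigma_i\otimes A_i,$$
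restricted to a map from $\bigoplus_jU_j\otimes\mathbb C^n$ to $\bigoplus_jV_j\otimes\mathbb C^n$.

On the chart $x_a=1$, the vectors $Z^te_\gamma$ with $\gamma_a=0$ and $0\le t<d$ form a basis over the polynomial ring. Indeed, $Z^te_\gamma$ is a nonzero constant multiple of the basis tensor obtained by replacing $\gamma_a$ with $t$, plus tensors whose $a$th index is smaller.

Use this basis to split $U_j=U_j'\oplus U_j''$, according as $t<d-s$ or not. Likewise split $V_j=V_j'\oplus V_j''$, according as $t\ge s$ or not. Then:

- $L$ maps $U_j'$ into $V_j'\oplus V_{j-1}$, and its $V_j'$ component is $I\otimes P^m$.
- $L$ maps $U_j''$ into $V_{j-1}$. By (5.3), its $V_{j-1}''$ component is $I\otimes P^{m+1}$.

Order the columns as $\dots,U_{j-1}',U_j'',U_j',\dots$ and the rows as $\dots,V_{j-1}',V_{j-1}'',V_j',\dots$. Then $L$ is block upper triangular with diagonal blocks $P^m$ and $P^{m+1}$. Their numbers do not depend on $a$. Apply Lemma 2.2(a) and (b). ∎

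*Proof of Theorem 1.1(b).* Choose a power of two $D$ with $(k+1)d\le D<2(k+1)d$. Raise the grade to $D$ by Lemma 5.5, and apply part (c). This gives $N\le d^k\cdot C D^{k+\varepsilon}\le C'd^{2k+\varepsilon}$. ∎

### 5.5. The lower bound

The last assertion of Theorem 1.1 follows from a standard dimension count; compare [5]. The count does not even require a template.

Suppose that every scalar form $f$ of degree $d$ has a power that is the determinant of a pencil of size at most $N$. For each $r$, the map $f\mapsto f^r$ has finite fibers. So the forms $f$ for which $f^r$ is such a determinant lie in a variety of dimension at most $(k+1)N^2$. Only finitely many $r$ occur. Therefore
$$(k+1)N^2\ge\binom{d+k}k\ge\frac{d^k}{k!}.$$
By Lemma 2.2(c), this applies to every template of triangular linearizations. The proof of Theorem 1.1 is complete.

## 6. Eigenvector recovery and multiparameter problems

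### 6.1. Eigenvectors

**Theorem 6.1.** *Let $L$ be a triangular $\ell$-ification of $P$. Let $x$ be an eigenvalue, normalized in a chart on which $U(L\oplus I_s)V$ is triangular as in Definition 2.1. If $L(x)z=0$ and $z\ne0$, then the last nonzero block of*
$$V(x)^{-1}\begin{bmatrix}z\\0\end{bmatrix}$$
*is a right null vector of $P(x)$. If $w^TL(x)=0$ and $w\ne0$, then the first nonzero block of $[\,w^T\ \ 0\,]U(x)^{-1}$ is a left null vector of $P(x)$.*

*Proof.* The displayed vector is a nonzero null vector of a block upper triangular matrix. Its last nonzero block is annihilated by the corresponding diagonal block. That block cannot be an identity, so it is $P(x)$. The left case is analogous. ∎

### 6.2. Nonsingular linearizations

A square *polynomial multiparameter eigenvalue problem* asks for $x\ne0$ and $v_i\ne0$ such that
$$P_i(x)v_i=0,\qquad i=1,\dots,k,$$
where the $P_i$ are square matrix forms.

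For pencils $L_i=\sum_{j=0}^kx_jL_{ij}$, the problem is called *nonsingular* if the operator determinant
$$\Delta_0=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\,L_{1\pi(1)}\otimes\dots\otimes L_{k\pi(k)}$$
is invertible. A nonsingular problem reduces to a joint eigenvalue problem for commuting matrices [1]. Atkinson [1, Chapter 8] proved that $\Delta_0$ is singular exactly when the $\det L_i$ have a common zero $x\ne0$ with $x_0=0$.

**Corollary 6.2.** *Consider a square complex polynomial multiparameter eigenvalue problem with finitely many projective eigenvalues. Choose coordinates so that none lies on $x_0=0$. Replacing each $P_i$ by a triangular linearization gives a nonsingular linear problem, in the same parameters and with the same set of eigenvalues.*

*Proof.* By Lemma 2.2(c), the $\det L_i$ and the $\det P_i$ have the same common zeros. Atkinson's criterion shows that $\Delta_0$ is invertible. ∎

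Theorem 1.1 supplies the linearizations, and Theorem 6.1 recovers the vectors $v_i$.

## 7. Conclusions

The degree of any square complex matrix polynomial in $k$ parameters can be lowered without creating eigenvalues, finite or infinite, once repetition is allowed. For fixed $k$, the least number of block rows of a template of triangular linearizations lies between $d^{k/2-o(1)}$ and $d^{2k+o(1)}$. Along powers of two it is at most $d^{k+o(1)}$.

The exponent is thus of order $k$, but its exact value for $k\ge3$ remains open. For $k\ge3$ our constructions may also link the repeated eigenvalues into longer Jordan chains, and we have not studied their conditioning. For $k=2$, Theorem 4.2 attains the optimal exponent and creates no such chains.

## References

1. F. V. Atkinson, *Multiparameter Eigenvalue Problems, Vol. I*, Academic Press, 1972.
2. J. Backelin and J. Herzog, On Ulrich-modules over hypersurface rings, in *Commutative Algebra*, MSRI Publ. 15, Springer, 1989.
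3. A. Beauville, Determinantal hypersurfaces, *Michigan Math. J.* 48 (2000).
4. M. Bläser, D. Eisenbud and F.-O. Schreyer, Ulrich complexity, *Differential Geom. Appl.* 55 (2017).
5. A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach and B. Plestenjak, Uniform determinantal representations, *SIAM J. Appl. Algebra Geom.* 1 (2017).
6. R.-O. Buchweitz, D. Eisenbud and J. Herzog, Cohen–Macaulay modules on quadrics, in Lecture Notes in Math. 1273, Springer, 1987.
7. F. De Terán, F. M. Dopico and D. S. Mackey, Spectral equivalence of matrix polynomials and the index sum theorem, *Linear Algebra Appl.* 459 (2014).
8. F. M. Dopico, J. Pérez and P. Van Dooren, Block minimal bases ℓ-ifications of matrix polynomials, *Linear Algebra Appl.* 562 (2019).
9. D. Eisenbud, G. Fløystad and J. Weyman, The existence of equivariant pure free resolutions, *Ann. Inst. Fourier* 61 (2011).
10. D. Eisenbud and F.-O. Schreyer, Resultants and Chow forms via exterior syzygies, *J. Amer. Math. Soc.* 16 (2003).
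11. J. Herzog, B. Ulrich and J. Backelin, Linear maximal Cohen–Macaulay modules over strict complete intersections, *J. Pure Appl. Algebra* 71 (1991).
12. M. E. Hochstenbach, A. Muhič and B. Plestenjak, On linearizations of the quadratic two-parameter eigenvalue problem, *Linear Algebra Appl.* 436 (2012).
13. A. Muhič and B. Plestenjak, On the quadratic two-parameter eigenvalue problem and its linearization, *Linear Algebra Appl.* 432 (2010).
14. D. Oscari, Pfaffian representations of plane curves, arXiv:1804.02803.
15. A. Potechin, A note on amortized branching program complexity, *Proc. 32nd Computational Complexity Conference*, 2017.
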